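# On the Risk of Estimates for Densities That Decrease Along a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on a convex cone $C\subset\mathbb R^d$ is decreasing if $f(x+u)\le f(x)$ for all $x,u\in C$. The positive orthant gives the block decreasing densities. Let $v(x)$ be the volume of $C\cap(x-C)$. We prove that for every cone, every decreasing density $f$ and every sample size $n$, the minimax $L_1$ risk in a multiplicative neighborhood of $f$ is $\int f\,(1+nfv)^{-1/(d+2)}$, up to factors that depend on $d$ only. One explicit variable kernel estimate attains this risk everywhere. It has no tuning parameter and does not know the cone. For densities bounded by $B$ on an order interval of unit volume, the minimax risk is of order $\min\{1,(V/n)^{1/(d+2)}\}$, where $V$ is essentially an expected number of records. The factor $V$ is of order $\log^d(1+B)$ if and only if the cone is polyhedral. It is of order $B^{(q-1)/2}$ for $q\times q$ positive definite matrices, and $B^{(d-2)/2}$ for the circular cone, which is the worst case. We also show that the apex may be unknown, and that the estimate can certify its own error.

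**Keywords and phrases.** Multivariate density estimation, cone order, block decreasing density, local minimax risk, variable kernel estimate, Macbeath region.

**Mathematics Subject Classifications:** Primary 62G07; secondary 62C20, 52A20.

## §1. Introduction

Throughout, a *cone* is a closed convex cone $C\subset\mathbb R^d$ that contains no line and has a nonempty interior $C^\circ$. Write $x\preceq y$ when $y-x\in C$, and set $[x,y]=\{z:x\preceq z\preceq y\}$. A function $f$ is *decreasing* if $x\preceq y$ implies $f(x)\ge f(y)$. Let $\mathcal D(C)$ be the class of densities that are decreasing on $C^\circ$ and vanish elsewhere.

The orthant yields the block decreasing densities, and its linear images describe such vectors observed through an unknown mixing matrix. For any cone, $\mathcal D(C)$ contains all mixtures of uniform densities on intervals $[0,z]$ and all mixtures of exponential densities on $C$. For the cone of positive semidefinite $q\times q$ matrices, it contains all scale mixtures of Wishart laws with $\nu\in(q-1,q+1]$ degrees of freedom.

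An estimate $g_n$ is built from $n$ independent observations with density $f$ and law $\mu$. The minimax risk of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{g_n}\sup_{f\in\mathcal F}\mathbf E\Big\{\int|g_n-f|\Big\}.$$
For decreasing densities on $[0,1]$ bounded by $B$, Birgé (1987a, 1987b) found the order $(S/n)^{1/3}$, where $S=\log(1+B)$. Biau and Devroye (2003) obtained $(S^d/n)^{1/(d+2)}$ for block decreasing densities on the unit cube. They reached this rate with a kernel estimate having linear bandwidths, and selected the coefficients by a minimum distance method whose computation they left aside. They also raised the questions of how the estimate must change for other classes, and of what happens for unbounded densities, unbounded supports, and densities far from the worst case.

Much is now known on the line: see Birgé (1989) and Baraud, Halconruy, and Maillard (2022) for density-dependent bounds, and Devroye and Reddad (2019) and Devroye and Hamdan (2022) for tree estimates. For the orthant, Gao and Wellner (2007) bounded the metric entropy and Pavlides (2012) gave pointwise lower bounds. Maximum likelihood under general order restrictions was studied by Sager (1982) and Polonik (1998). The adaptive methods of Goldenshluger and Lepski (2011), Akakpo (2012) and Lepski (2015) use windows or cells aligned with fixed axes. We know of no result that determines the dependence of the risk on $B$ for a cone other than a linear image of the orthant.

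We determine the risk for all cones and around every density. Put $\alpha=1/(d+2)$, let $\lambda$ be Lebesgue measure, and define
$$v(x)=\lambda([0,x]),\qquad \Psi_n(f)=\int\frac{f}{(1+nfv)^{\alpha}},\qquad \mathcal N(f)=\{g\in\mathcal D(C):|g-f|\le f/3\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend on $d$ only, and in particular not on the cone. Our main result is that
$$\mathcal R_n(\mathcal N(f))\asymp\Psi_n(f)\qquad\text{for all } C,\ f\in\mathcal D(C),\ n\ge1,\tag{1}$$
and that a single estimate attains all these risks.

Section 2 gives the lower bound and section 3 the estimate. In section 4, we deduce the minimax risk under a bound $B$, or under any integrable decreasing envelope of mass at least two, and find the easiest and hardest cones. Section 5 deals with an unknown apex and with confidence sets.

Several ingredients are borrowed. The interval $[0,x]$ is a region of Macbeath (1952), and the norms of section 2 are those behind the metric of Thompson (1963). Multiplicative neighborhoods were used to define instance optimality, for another loss, by Feldman, McMillan, Sivakumar, and Talwar (2024). Our estimate is related to the nearest neighbor estimate of Loftsgaarden and Quesenberry (1965). We analyze it level by level, as Groeneboom (1985) did for Grenander's estimate.

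Since $f\ge f(x)$ almost everywhere on $[0,x]$, we always have
$$fv\le1,\qquad\text{and thus}\qquad \Psi_n(f)\ge(1+n)^{-\alpha}.\tag{2}$$

## §2. Minimax lower bounds

**Theorem 1.** *For every cone $C$, every $f\in\mathcal D(C)$ and every $n\ge1$,*
$$\mathcal R_n(\mathcal N(f))\gtrsim\Psi_n(f).$$

The density $f$ may be flat in some or all directions, so it cannot be perturbed directly. The function $v$ will supply the missing slope.

For $z\in C^\circ$, let $\|\cdot\|_z$ be the norm with unit ball $[-z,z]$. Then $\|z\|_z=1$, the interval $[0,z]$ is the ball with center $z/2$ and radius $1/2$, and a ball of radius $r$ has volume $(2r)^dv(z)$. Also, $v$ is increasing and $v(sx)=s^dv(x)$.

**Lemma 1.**

(i) *If $x\in C^\circ$ and $u\in C$, then $v(x+u)\ge(1+\|u\|_x)v(x)$. Hence $x\preceq y$ implies $y\preceq(v(y)/v(x))\,x$.*

(ii) *If $z\in C^\circ$, $0<\tau\le v(z)$ and $E=[0,z]\cap\{v\le\tau\}$, then*
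$$\int_E(\tau/v)^\alpha\le(1+d^2/2)\,\lambda(E).$$

**Proof.** The set $[0,x+u]$ contains $[0,x]+\{su:0\le s\le1\}$. In the norm $\|\cdot\|_x$, each chord of $[0,x]$ parallel to $u$ has length at most one, and adding the segment lengthens it by $\|u\|_x$. Fubini's theorem gives the first claim in (i). The second follows from $u\preceq\|u\|_x\,x$.

For (ii), scale so that $v(z)=1$. Since $[0,x]+[0,y]\subset[0,x+y]$, the Brunn–Minkowski inequality shows that $v^{1/d}$ is concave on $C$. The nonempty convex sets $K_r=[0,z]\cap\{v^{1/d}\ge r\}$ therefore satisfy $K_{sr}\supset sK_r+(1-s)K_0$ for $r,s\in[0,1]$. With $H(r)=\lambda(K_r)^{1/d}$, a second application of the inequality gives $1-H(sr)\le s(1-H(r))$.

Let $L(t)=\lambda([0,z]\cap\{v<t\})$. As $1-H\le1-H^d\le d(1-H)$, we get $L(s^d\tau)\le ds\,L(\tau)$. Thus
$$\int_E(\tau/v)^\alpha\le\lambda(E)+\int_1^\infty L(\tau y^{-(d+2)})\,dy\le\lambda(E)\Big(1+d\int_1^\infty y^{-1-2/d}\,dy\Big).\qquad\square$$

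**Proof of Theorem 1.** We first extract finitely many points that account for $\Psi_n(f)$, and then place a hypercube of perturbations below them.

*Step 1: a Vitali-type selection.* Put $p=fv$. Say that $y$ *covers* $x$ if $x\preceq4y$ and $f(x)\le2f(y)$. Two points *conflict* if one covers the other.

Take a compact set $E_1\subset\{f>0\}$ that carries at least half of the integral $\Psi_n(f)$. While $E_i$ is nonempty, pick $z_i\in E_i$ with $p(z_i)\ge\frac12\sup_{E_i}p$, and let $E_{i+1}$ consist of the points of $E_i$ that do not conflict with $z_i$. Any two points of a neighborhood $[z/2,2z]$ conflict, so the process stops by compactness. Set
$$p_i=p(z_i),\qquad \epsilon_i=(1+np_i)^{-\alpha},\qquad K=2\cdot4^d.$$

We claim that every $x\in E_i\setminus E_{i+1}$ satisfies
$$x\preceq Kz_i,\qquad f(x)\le Kf(z_i).$$
This is clear if $z_i$ covers $x$. Otherwise $z_i\preceq4x$ and $f(z_i)\le2f(x)$. Since $p(x)\le2p_i$, we then have $v(x)\le4v(z_i)$, and lemma 1(i) gives $4x\preceq4^{d+1}z_i$. Moreover $v(z_i)\le4^dv(x)$, so $f(x)\le Kf(z_i)$. This proves the claim.

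Let $\tau=v(Kz_i)$. On $[0,Kz_i]$ we have $1+nf(z_i)v\ge(v/\tau)(1+np_i)$. The map $t\mapsto t(1+ntv)^{-\alpha}$ is increasing, so lemma 1(ii) yields
$$\int_{E_i\setminus E_{i+1}}\frac f{(1+nfv)^\alpha}\le Kf(z_i)\,\epsilon_i\int_{[0,Kz_i]}(\tau/v)^\alpha\lesssim p_i\epsilon_i.$$
Summing over $i$,
$$\Psi_n(f)\lesssim\sum_ip_i\epsilon_i.\tag{3}$$

Let $Q_i=[z_i/4,3z_i/4]$. If $Q_i$ meets $[0,z_j]$, then $z_i\preceq4z_j$. Distinct selected points do not conflict, so
$$j\ne i,\quad Q_i\cap[0,z_j]\ne\emptyset\quad\Longrightarrow\quad f(z_j)<f(z_i)/2.\tag{4}$$
In particular, the $Q_i$ are disjoint.

*Step 2: the hypercube.* Fix $i$, write $\|\cdot\|=\|\cdot\|_{z_i}$, and put $r=\epsilon_i/16$. The set $Q_i$ is the ball of radius $1/4$ about $z_i/2$. Let $Y_i$ be a maximal $2r$-separated subset of the concentric ball of radius $1/8$. Comparing volumes gives $|Y_i|\ge\epsilon_i^{-d}$. The open balls $B_y$ of radius $r$ about the points $y\in Y_i$ are disjoint and lie in $Q_i$. Define
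$$b_y(x)=4^{-d}\Big[\Big(\frac r2-\Big\|x-y-\frac r2z_i\Big\|\Big)_+-\Big(\frac r2-\Big\|x-y+\frac r2z_i\Big\|\Big)_+\Big].$$
This function vanishes off $B_y$, and
$$\int b_y=0,\qquad\int|b_y|\asymp\epsilon_i^{d+1}v(z_i),\qquad\int b_y^2\asymp\epsilon_i^{d+2}v(z_i).$$

For a vector of signs $\theta=(\theta_y)$ indexed by $\bigcup_iY_i$, let
$$h_{i,\theta}=\frac v{v(z_i)}+\sum_{y\in Y_i}\theta_yb_y.$$
The sum is $4^{-d}$-Lipschitz, because the tent functions in it are nonzero on disjoint open balls. If $u\in C$ and $x,x+u\in Q_i$, lemma 1(i) gives
$$v(x+u)-v(x)\ge\|u\|_x\,v(x)\ge4^{-d}\|u\|\,v(z_i).$$
So $h_{i,\theta}$ is increasing on $Q_i$. Off the interior of $Q_i$, it equals $v/v(z_i)$. Cutting a segment where it enters and leaves $Q_i$, we see that $h_{i,\theta}$ is increasing on all of $[0,z_i]$, where it runs from $0$ to $1$.

On $C^\circ$, define
$$g_\theta=\max_i\ f(z_i)\big(1-h_{i,\theta}/2\big)1_{[0,z_i]}.$$
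This function is decreasing, and $0\le g_\theta\le f$. By (4), the $i$-th term attains the maximum on $Q_i$. Outside the $Q_i$, no term depends on $\theta$. Hence $\gamma=\int g_\theta\in[0,1]$ does not depend on $\theta$, and
$$f_\theta=(1-\gamma/3)f+g_\theta/3\in\mathcal N(f).$$

*Step 3: testing.* We use the lemma of Assouad (1983), combined with the inequality of Bretagnolle and Huber (1979), in the following form. Suppose that flipping $\theta_y$ changes $f_\theta$ only on $B_y$, that the $B_y$ are disjoint, and that the change is at least $\delta_y$ in $L_1$ and at most $A/n$ in Kullback–Leibler divergence. Then every estimate has risk at least $\frac14e^{-A}\sum_y\delta_y$ at some $f_\theta$.

For $y\in Y_i$, the change is $\pm f(z_i)b_y/3$, so we may take $\delta_y\asymp p_i\epsilon_i^{d+1}$. Since $f_\theta\ge2f(z_i)/3$ on $Q_i$, the chi-square divergence, which dominates the Kullback–Leibler divergence, is $\lesssim p_i\epsilon_i^{d+2}\le1/n$. Therefore
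$$\mathcal R_n(\mathcal N(f))\gtrsim\sum_i|Y_i|\,p_i\epsilon_i^{d+1}\ge\sum_ip_i\epsilon_i,$$
and (3) completes the proof. $\square$

## §3. A variable kernel estimate without parameters

Let $n\ge3$ and $m=\lfloor n/3\rfloor$, and take three disjoint blocks of $m$ observations. The first determines the shapes of the windows. The second, with empirical measure $\mu_m$, is used for counting. The third is needed only in section 5.

A *frame* for $x$ is a set of $d$ linearly independent points $Z_1,\dots,Z_d$ of the first block such that $x=\sum_jc_jZ_j$ with all $c_j>0$. Its *box* is
$$\Big\{\sum_{j=1}^d s_jc_jZ_j:\ |s_j|\le1/2\Big\}.$$
Let $M(x)$ be the box of largest volume, with ties broken by indices, and let $w(x)$ be that volume. If $x$ has no frame, put $w(x)=0$ and $f_n(x)=0$. Otherwise set, for $t\ge0$,
$$\epsilon_t(x)=(1+mt\,w(x))^{-\alpha},\qquad\mathcal W_t(x)=x+\epsilon_t(x)M(x),$$
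and define
$$f_n(x)=\sup\Big\{t\ge0:\ \frac{\mu_m(\mathcal W_t(x))}{\lambda(\mathcal W_t(x))}\ge t\Big\}.\tag{5}$$
Thus $f_n(x)$ is a kernel estimate whose bandwidth is set by its own value.

There is a closed form. The function
$$\kappa(u)=u(1+u)^{-d\alpha}=(1+u)^{2\alpha}-(1+u)^{-d\alpha}$$
increases continuously from $0$ to $\infty$. The condition in (5) reads
$$m\mu_m(\mathcal W_t(x))\ge\kappa(mt\,w(x)),$$
and its left side decreases with $t$. It therefore holds for $t<f_n(x)$ and fails for $t>f_n(x)$. Let $r_1\le\dots\le r_m$ be the distances from $x$ to the second block in the norm with unit ball $M(x)$. Then
$$f_n(x)=\frac1{m\,w(x)}\max_{1\le j\le m}\Big(\min\big\{\kappa^{-1}(j),\ r_j^{-(d+2)}-1\big\}\Big)_+.\tag{6}$$
For fixed $d$, one evaluation takes $O(n^d+n\log n)$ operations. The estimate is equivariant under invertible linear maps.

**Theorem 2.** *For every cone $C$, every $f\in\mathcal D(C)$ and every $n\ge3$, the estimate (5) satisfies*
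$$\mathbf E\Big\{\int|f_n-f|\Big\}\lesssim\Psi_n(f).$$

We have $\Psi_n(g)\le\frac43\Psi_n(f)$ for $g\in\mathcal N(f)$. So theorems 1 and 2 prove (1), the zero estimate being sufficient for $n\le2$ by (2). Theorem 2 follows from the next two lemmas, in which
$$\Psi^*=\int f\,(1+mfw)^{-\alpha}.$$

**Lemma 2.** *Almost surely, the conditional expectation of $\int|f_n-f|$ given the first block is $\lesssim\Psi^*$.*

**Proof.** The first block lies in $C$ almost surely. We use only two of the resulting properties of $M$, valid wherever $w>0$:
$$M(sx)=sM(x)\quad(s>0),\qquad M(x)\subset[-x/2,x/2].\tag{7}$$
The inclusion holds because $x/2\pm\sum_js_jc_jZ_j=\sum_j(1/2\pm s_j)c_jZ_j\in C$. On $\{w=0\}$, the error equals the integrand of $\Psi^*$. On $\{w>0\}$, define $\bar f$ by (5) with $\mu$ in place of $\mu_m$.

*The variation.* Fix $x$ and put $\bar u=mw\bar f$. By continuity of $t\mapsto\mu(\mathcal W_t)$,
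$$k\overset{\rm def}=m\mu(\mathcal W_{\bar f})=\kappa(\bar u).$$
The count $N=m\mu_m(\mathcal W_{\bar f})$ is binomial with mean $k$. If $\bar f<t<f_n$, then $\kappa(mtw)\le m\mu_m(\mathcal W_t)\le N$. If $f_n<t<\bar f$, then $\kappa(mtw)>m\mu_m(\mathcal W_t)\ge N$. Hence $\kappa(mwf_n)$ lies between $k$ and $N$.

Since $\kappa'(u)\ge2\alpha(1+u)^{-d\alpha}$ and $1+\kappa(u)\asymp(1+u)^{2\alpha}$, we have $(\kappa^{-1})'(s)\lesssim(1+s)^{d/2}$. Therefore
$$mw\,|f_n-\bar f|\lesssim|N-k|\,(1+k+|N-k|)^{d/2}.$$
For each fixed $p\ge1$, the binomial moment $\mathbf E|N-k|^p$ is $O(k^{p/2})$ for $k\ge1$ and $O(k)$ for $k\le1$. So the expectation of the right side is
$$\lesssim k(1+k)^{(d-1)/2}\asymp\bar u(1+\bar u)^{-\alpha}.$$
The map $t\mapsto t(1+mtw)^{-\alpha}$ is 1-Lipschitz, whence
$$\mathbf E|f_n-\bar f|\lesssim f(1+mfw)^{-\alpha}+|\bar f-f|.\tag{8}$$

*The bias.* By (7), $\mathcal W_t(x)\subset[(1-\epsilon_t(x)/2)x,\,(1+\epsilon_t(x)/2)x]$. The average of $f$ over $\mathcal W_t(x)$ is at least $t$ when $t<\bar f(x)$, and less than $t$ when $t>\bar f(x)$. So any $t$ strictly between $f(x)$ and $\bar f(x)$ satisfies
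$$f\big((1+\epsilon_t(x)/2)x\big)\le t\le f\big((1-\epsilon_t(x)/2)x\big).\tag{9}$$

Fix a unit vector $e$ with $w(e)>0$. For $t>0$, let $R=\sup\{r>0:f(re)>t\}$, with $\sup\emptyset=0$. This is finite by (2). Except for countably many $t$, we have $f(re)>t$ for $0<r<R$ and $f(re)<t$ for $r>R$. For such $t$, (9) at $x=re$ forces
$$|r-R|\le r\,\epsilon_t(re)/2.$$
Then $2R/3\le r\le2R$, and the homogeneity of $w$ gives $\epsilon_t(re)\le\frac32\epsilon_t(Re)$. Thus $|r-R|\le\frac32R\,\epsilon_t(Re)$. The set of these $r$ has $r^{d-1}dr$-measure
$$\lesssim R^d\epsilon_t(Re)\le d\int_0^R\epsilon_t(re)\,r^{d-1}\,dr.$$
Integrating over $t$ and $e$, we obtain
$$\int_{\{w>0\}}|\bar f-f|\lesssim\int\!\!\int_0^{f(x)}\epsilon_t(x)\,dt\,dx\le\frac{\Psi^*}{1-\alpha}.$$
The last step uses $\epsilon_t\le(f/t)^\alpha(1+mfw)^{-\alpha}$ for $t\le f$. Together with (8), this proves the lemma. $\square$

**Lemma 3.** $\mathbf E\{\Psi^*\}\lesssim\Psi_n(f)$.

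**Proof.** It suffices to find $c>0$, depending on $d$ only, such that for all $x\in C^\circ$,
$$\mathbf P\{w(x)<c\,v(x)\}\le d\exp\big(-c\,mf(x)v(x)\big).\tag{10}$$
Indeed, (10) gives $\mathbf E(1+mfw)^{-\alpha}\le(1+cmfv)^{-\alpha}+de^{-cmfv}\lesssim(1+nfv)^{-\alpha}$.

Both sides of (10) are invariant under linear changes of variables. By John's theorem, we may assume that $[-x,x]$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Then $v(x)\asymp1$ and, after an orthogonal map, $x=s(1,\dots,1)$ with $d^{-1/2}\le s\le1$.

Let $y_j=x/2+e_j/4$, where $e_1,\dots,e_d$ is the standard basis. These points are linearly independent, and their sum is a positive multiple of $x$. By continuity, and compactness of the range of $s$, there is an $r\in(0,1/4)$, depending on $d$ only, with the following property. Any points $Z_j$ with $|Z_j-y_j|\le r$ form a frame for $x$ whose box has volume $\gtrsim1$.

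Each of these $d$ balls lies in $[0,x]$, and so has probability $\gtrsim f(x)v(x)$. A union bound for the event that the first block misses one of them gives (10). $\square$

**Remark. On a known cone.** Lemma 2 also applies to $M(x)=[-x/2,x/2]$, for which $w=v$. For block decreasing densities, (5) then becomes a product kernel estimate with bandwidths
$$h_j(x)=x_j\big(1+mf_n(x)\,x_1\cdots x_d\big)^{-\alpha}.$$
It costs $O(n\log n)$ per evaluation and requires no bandwidth selection.

**Remark. On individual rates.** As $n\to\infty$, we have $\Psi_n(f)\to0$ and $n^\alpha\Psi_n(f)\uparrow\int f^{1-\alpha}v^{-\alpha}$. Hence the rate $n^{-1/(d+2)}$ is attainable on $\mathcal N(f)$ if and only if this integral is finite. The neighborhoods do not shrink with $n$, so (1) does not exclude faster rates at particular densities, such as very smooth ones.

## §4. The minimax risk for bounded densities

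Let $G\ge0$ be decreasing on $C^\circ$, with $2\le\int G<\infty$, and let $\mathcal F_G=\{f\in\mathcal D(C):f\le G\}$. There is a unique $V>0$ for which
$$f^*=\min\Big(G,\frac1{Vv}\Big)$$
is a density. Indeed, the integral of this function moves continuously from $\int G$ to $0$ as $V$ increases, and is strictly decreasing once it is below $\int G$. Note that $f^*\in\mathcal F_G$.

The main example is $G=B1_I$, where $B\ge2$ and $I=[0,\zeta]$ has volume one. For the orthant and $\zeta=(1,\dots,1)$, this is the class of Biau and Devroye.

**Theorem 3.** *For all $C$, $G$ and $n\ge1$, we have $\mathcal R_n(\mathcal F_G)\asymp\Psi_n(f^*)$, and for $n\ge3$ the estimate (5) attains this order. If $G=B1_I$, then*
$$\mathcal R_n(\mathcal F_G)\asymp\min\Big\{1,\Big(\frac Vn\Big)^{1/(d+2)}\Big\}.$$

**Proof.** The function $\psi(u)=u(1+nu)^{-\alpha}$ is concave and increasing, and $\Psi_n(f)=\int\psi(fv)/v$. For $f\in\mathcal F_G$,
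$$\psi(fv)\le\psi(f^*v)+\psi'(1/V)(f-f^*)v.$$
Where $f^*v=1/V$, this is the tangent inequality. Elsewhere $fv\le f^*v<1/V$, and $\psi'\ge\psi'(1/V)$ on that range. Dividing by $v$ and integrating gives $\Psi_n(f)\le\Psi_n(f^*)$. The upper bound now follows from theorem 2, or from (2) if $n\le2$.

For the lower bound, take $f=\frac12\big(f^*+G/\int G\big)$. Then $f\le3G/4$, so $\mathcal N(f)\subset\mathcal F_G$. By concavity, $\Psi_n(f)\ge\Psi_n(f^*)/2$, and theorem 1 applies.

Finally, let $G=B1_I$. Since $v\le1$ on $I$, we have $V\ge1$. Put $\tau=1/(BV)$. On $I\cap\{v>\tau\}$ we have $f^*v=1/V$. On $I\cap\{v\le\tau\}$ we have $f^*=B$ and
$$(1+n/V)^{-\alpha}\le(1+nf^*v)^{-\alpha}\le(\tau/v)^\alpha(1+n/V)^{-\alpha}.$$
By lemma 1(ii), $\Psi_n(f^*)\asymp(1+n/V)^{-\alpha}$. $\square$

From now on, $G=B1_I$ and $S=\log(1+B)$. With $L(t)=\lambda(I\cap\{v<t\})$, the equation for $V$ becomes
$$V=\rho(BV),\qquad\text{where}\quad\rho(s)=\int_I\min(s,1/v)=\int_0^sL(1/y)\,dy.\tag{11}$$

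**Remark. On records.** In a sequence of independent uniform points of $I$, call a point a record if no earlier point lies below it. The expected number of records among the first $s$ points is $\int_I(1-(1-v)^s)/v$, which lies between $\rho(s)/2$ and $\rho(s)$. So $V$ is essentially the number of records seen when their proportion has fallen to $1/B$. On the line, this explains Birgé's logarithm as a harmonic number. For the orthant, $L(t)=t\sum_{j<d}\log^j(1/t)/j!$ for $t\le1$, so $V\asymp S^d$. We recover the rate of Biau and Devroye for all $n\ge1$ and $B\ge2$.

For $d\le2$, every cone is a linear image of the orthant. In higher dimensions, the cone matters a great deal. A *flag* of a polyhedral cone or polytope is a maximal chain of faces.

**Theorem 4.** *Let $d\ge3$.*

(i) *For every cone, every $I$ and every $B\ge2$,*
$$S^d\lesssim V\lesssim B^{(d-2)/2}.$$

(ii) *If $C$ is polyhedral with $\Phi$ flags, then $V\asymp\Phi S^d$ for all sufficiently large $B$. If $C$ is not polyhedral, then $V/S^d\to\infty$ as $B\to\infty$.*

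(iii) *For the circular cone $\{x:x_d\ge(x_1^2+\dots+x_{d-1}^2)^{1/2}\}$, we have $V\asymp B^{(d-2)/2}$. For the cone of positive semidefinite $q\times q$ matrices, where $d=q(q+1)/2$, we have $V\asymp B^{(q-1)/2}$.*

We need two facts from convex geometry. For a convex body $K\subset\mathbb R^k$ of volume $|K|$, put
$$u_K(y)=|(K-y)\cap(y-K)|,\qquad\omega_K(t)=|\{y\in K:u_K(y)\le t\}|.$$
Bárány and Larman (1988) showed that, with constants depending on $k$ only,
$$t\log^{k-1}(|K|/t)\lesssim\omega_K(t)\lesssim|K|\,(t/|K|)^{2/(k+1)},\qquad0<t\le|K|/2.\tag{12}$$
By Schütt (1991), a polytope with $\Phi$ flags satisfies, again with constants depending on $k$ only,
$$\omega_K(t)\asymp\Phi\,t\log^{k-1}(|K|/t)\qquad\text{for all sufficiently small }t.\tag{13}$$
These results are usually stated for the least volume of a cap containing $y$. That volume is comparable to $u_K(y)$, as Bárány and Larman also show.

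**Proof of Theorem 4.** We first pass to a cross-section of $C$. Since $v^{1/d}$ is concave and homogeneous of degree one, there is a linear form $\phi$ with $\phi(\zeta)=1$ and $v^{1/d}\le\phi$ on $C$. For $u\in C$ and $s>0$, lemma 1(i) gives
$$1+s\|u\|_\zeta\le v(\zeta+su)\le(1+s\phi(u))^d.$$
Letting $s\downarrow0$, we find $\|u\|_\zeta\le d\,\phi(u)$. Hence
$$C\cap\{\phi\le1/d\}\subset I\subset C\cap\{\phi\le1\}.\tag{14}$$
After a volume-preserving linear map, $\phi(x)=x_d$. The section $\Omega=C\cap\{x_d=1\}$ is a convex body of dimension $k=d-1$, and (14) gives $d\le|\Omega|\le d^{d+1}$.

For $y$ in the relative interior of $\Omega$, the symmetric body $[-y,y]$ contains $\pm y$ and lies in the slab $|x_d|\le1$. Its central horizontal section, which is the largest one by Brunn's theorem, is $(\Omega-y)\cap(y-\Omega)$. Therefore $v(sy)\asymp s^du_\Omega(y)$.

Integrating over the two sets in (14) bounds $L(t)$ above and below by expressions $cJ(c't)$, where $c,c'$ depend on $d$ only and
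$$J(t)=\int_0^1\omega_\Omega(t/\sigma)\,d\sigma=t\int_t^\infty\frac{\omega_\Omega(s)}{s^2}\,ds.$$
As $J(t)$ increases and $J(t)/t$ decreases, we conclude that
$$L(t)\asymp J(t).\tag{15}$$

*Part (i).* By (12) and (15), $t\log^{d-1}(1/t)\lesssim L(t)\lesssim t^{2/d}$ for $t\le1/2$. So
$$\log^d(1+s)\lesssim\rho(s)\lesssim s^{1-2/d},\qquad s\ge1.$$
By (11), $V\ge\rho(B)\gtrsim S^d$ and $V\lesssim(BV)^{1-2/d}$, which is the claim.

*Part (ii).* In the polyhedral case, (13) and (15) give $\rho(s)\asymp\Phi\log^ds$ for large $s$. Equation (11) then forces $1\le V\le B$ for large $B$, and so $V\asymp\Phi S^d$.

If $C$ is not polyhedral, then $\Omega$ has infinitely many exposed points, by Straszewicz's theorem. Choose $\ell$ of them. For each, take an affine function $h$ that maps $\Omega$ onto $[0,1]$ and vanishes on $\Omega$ at that point only. For some $\eta\in(0,1/2)$, the $\ell$ caps $\{h\le\eta\}$ are disjoint.

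Consider one cap, and make $h$ a coordinate by a volume-preserving affine map. The largest slice $\Omega_h$ has volume at least one, so convexity gives $|\Omega_h|\ge h^{k-1}$ for $h\le1/2$. Brunn's theorem gives $u_\Omega(y)\le2h\,u_{\Omega_h}(y)$ on $\Omega_h$. Apply the lower bound of (12) to the slices, at level $t/(2h)$. For small $t$, the cap contributes to $\omega_\Omega(t)$ an amount
$$\gtrsim\int_{t^{1/(2k)}}^\eta\frac th\,\log^{k-2}\Big(\frac{2h^k}t\Big)\,dh\gtrsim t\log^{k-1}(1/t).$$
Since $\ell$ is arbitrary, $\omega_\Omega(t)/(t\log^{d-2}(1/t))\to\infty$ as $t\downarrow0$. By (15) and (11), $\rho(s)/\log^ds\to\infty$, and we recall that $V\ge\rho(B)$.

*Part (iii).* If $L(t)\asymp t^\beta$ on $(0,1]$ with $0<\beta<1$, then (11) gives $V\asymp B^{1/\beta-1}$. For both cones, the linear automorphisms act transitively on $C^\circ$. We may therefore take $\zeta$ on the axis in the first case, and proportional to the identity matrix in the second.

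Lorentz transformations preserve the circular cone and Lebesgue measure, so $v(x)$ is proportional to $(x_d^2-\sum_{j<d}x_j^2)^{d/2}$. The part of the cone with $\zeta_d/4\le x_d\le\zeta_d/2$ lies in $I$ and contributes $\gtrsim t^{2/d}$ to $L(t)$. With the upper bound in part (i), this gives $\beta=2/d$.

For matrices, the map $x\mapsto AxA^{\mathsf T}$ has Jacobian $|\det A|^{q+1}$. Hence $v=(\xi_1\cdots\xi_q)^{(q+1)/2}$, where $\xi_1\le\dots\le\xi_q$ are the eigenvalues of $\zeta^{-1}x$. Under the uniform law on $I$, they lie in $[0,1]$ and have density proportional to $\prod_{i<j}(\xi_j-\xi_i)$.

This product is at most $\xi_2\cdots\xi_q$, so integrating first over $\xi_1$ gives $\mathbf P\{\xi_1\cdots\xi_q<s\}\lesssim s$. The reverse bound follows by taking $\xi_1<s$ and keeping the other eigenvalues in fixed, separated intervals away from zero. Thus $\beta=2/(q+1)$. $\square$

## §5. Adaptation to the apex, and confidence sets

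Suppose now that the data have density $f(\cdot-a_0)$ with $f\in\mathcal D(C)$, and that the apex $a_0$ is unknown as well. For $a\in\mathbb R^d$, let $f_{n,a}$ be the estimate (5) computed with the origin moved to $a$. We select $a$ by the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001).

Let $\mu_m'$ be the empirical measure of the third block, and let $\mathcal A$ be the class of sets $\{f_{n,a}>f_{n,b}\}$, $a,b\in\mathbb R^d$. Among the $a$ for which $f_{n,a}$ is integrable, choose $\hat a$ to minimize
$$\Delta(a)=\sup_{A\in\mathcal A}\Big|\int_Af_{n,a}-\mu_m'(A)\Big|$$
to within $1/n$. The next bound holds for any such choice, with outer expectation if needed.

**Theorem 5.** *For every cone $C$, every $f\in\mathcal D(C)$, every $a_0\in\mathbb R^d$ and every $n\ge3$,*
$$\mathbf E\Big\{\int|f_{n,\hat a}-f(\cdot-a_0)|\Big\}\lesssim\Psi_n(f).$$

**Proof.** By theorem 2, $f_{n,a_0}$ is almost surely integrable. Splitting according to the sign of the difference,
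$$\int|f_{n,\hat a}-f_{n,a_0}|\le2\Delta(\hat a)+2\Delta(a_0)\le4\Delta(a_0)+2/n.$$
So, with $\mu$ denoting the law of the data, the error of $f_{n,\hat a}$ is at most
$$5\int|f_{n,a_0}-f(\cdot-a_0)|+4\sup_{A\in\mathcal A}|\mu_m'(A)-\mu(A)|+\frac2n.$$
Theorem 2 handles the first term. Given the first two blocks, the Vapnik–Chervonenkis inequality bounds the expected supremum by a constant times $\sqrt{\log(2\mathbb S_{\mathcal A}(m))/m}$, where $\mathbb S_{\mathcal A}$ is the shatter coefficient (Devroye and Lugosi, 2001, chapter 3). By (2), $\sqrt{\log n/n}\lesssim\Psi_n(f)$. It thus suffices to show that $\mathbb S_{\mathcal A}(m)$ is bounded by a polynomial in $n$.

Fix $x$, a set $Z_1,\dots,Z_d$ from the first block, and a point $X$ from the second. By Cramer's rule, the following are quotients of polynomials in $a$, of degrees bounded in terms of $d$:

- the coefficients $c_j$ in $x-a=\sum_jc_j(Z_j-a)$;
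- the determinant $D$ of the vectors $c_j(Z_j-a)$;
- the coordinates $s_j$ of $X-x$ in the basis formed by these vectors.

Add to this list the quotients $\kappa^{-1}(i)/(mD)$ for $1\le i\le m$, the quotients $((\pm2s_j)^{-(d+2)}-1)/(mD)$, zero, and the negatives of all members. Over all choices of the $Z_j$ and $X$, the list has $\lesssim n^{d+1}$ members.

By (6), $f_{n,a}(x)$ equals one of them. Which one is determined by the signs of the numerators and denominators of the members and of their pairwise differences. Hence the truth of $f_{n,a}(x)>f_{n,b}(x)$ is determined by the signs of $\lesssim n^{2d+2}$ polynomials of bounded degree in $(a,b)\in\mathbb R^{2d}$.

A family of $N$ polynomials of degree at most $p$ in $k$ variables takes at most $(cpN)^k$ sign patterns in $\{-,0,+\}^N$, with $c$ universal (Warren, 1968; Pollack and Roy, 1993). Applying this to $m$ points $x$ gives $\mathbb S_{\mathcal A}(m)\lesssim n^{2d(2d+3)}$. $\square$

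We return to an apex at the origin. The risk $\Psi_n(f)$ depends on the unknown density and cone, but the bandwidths chosen by the estimate reveal its order. Let $\hat\epsilon=(1+mf_nw)^{-\alpha}$, and define the statistic
$$T_n=\int\hat\epsilon f_n+\int\hat\epsilon\,d\mu_m'+\frac1{\sqrt m}.$$

**Theorem 6.** *For every cone $C$, every $f\in\mathcal D(C)$ and every $n\ge3$,*
$$\mathbf E\Big\{\frac{\int|f_n-f|}{T_n}\Big\}\lesssim1\qquad\text{and}\qquad\mathbf E\{T_n\}\lesssim\Psi_n(f).$$
*In particular, there is a constant $c$, depending on $d$ only, such that the $L_1$ ball with center $f_n$ and radius $cT_n/\delta$ contains $f$ with probability at least $1-\delta$, for all cones and all decreasing densities.*

**Proof.** We have
$$\Psi^*\le\int\hat\epsilon\,(f+f_n)\le2\Psi^*+3\int|f_n-f|.\tag{16}$$
For the first inequality, the integrand $f(1+mfw)^{-\alpha}$ is at most $\hat\epsilon f$ where $f_n\le f$, and at most $\hat\epsilon f_n$ elsewhere. The second holds because $\hat\epsilon\le1$ and $t\mapsto t(1+mtw)^{-\alpha}$ is 1-Lipschitz. The bound on $\mathbf E\{T_n\}$ follows from (16), lemmas 2 and 3, and (2).

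Put $U=\sqrt m\,\big|\int\hat\epsilon\,d\mu_m'-\int\hat\epsilon f\big|$. Its conditional mean given the first two blocks is at most $1/2$. By (16), $\Psi^*\le(1+U)T_n$. Therefore
$$\mathbf E\Big\{\frac{\int|f_n-f|}{T_n}\Big\}\le\frac32\,\mathbf E\Big\{\frac{\int|f_n-f|}{\Psi^*}\Big\}\lesssim1,$$
by lemma 2. Markov's inequality gives the last statement. $\square$

**Remark. On the limitations.** We have not determined how the constants in (1) depend on $d$. The estimate (5) is explicit, but we give no efficient algorithm for the choice of $\hat a$ in theorem 5.

## §6. References

N. Akakpo, "Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection," *Mathematical Methods of Statistics*, vol. 21, pp. 1–28, 2012.

P. Assouad, "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 296, pp. 1021–1024, 1983.

I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, pp. 274–291, 1988.

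Y. Baraud, H. Halconruy, and G. Maillard, "Robust density estimation with the $L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint," arXiv:2205.10524, 2022.

G. Biau and L. Devroye, "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, vol. 86, pp. 143–165, 2003.

L. Birgé, "Estimating a density under order restrictions: nonasymptotic minimax risk," *Annals of Statistics*, vol. 15, pp. 995–1012, 1987a.

L. Birgé, "On the risk of histograms for estimating decreasing densities," *Annals of Statistics*, vol. 15, pp. 1013–1022, 1987b.

L. Birgé, "The Grenander estimator: a nonasymptotic approach," *Annals of Statistics*, vol. 17, pp. 1532–1549, 1989.

J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 47, pp. 119–137, 1979.

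L. Devroye and J. Hamdan, "Density estimation using cellular binary trees and an application to monotone densities," arXiv:2203.08006, 2022.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and T. Reddad, "Discrete minimax estimation with trees," *Electronic Journal of Statistics*, vol. 13, pp. 2595–2623, 2019.

V. Feldman, A. McMillan, S. Sivakumar, and K. Talwar, "Instance-optimal private density estimation in the Wasserstein distance," *Advances in Neural Information Processing Systems*, vol. 37, 2024.

F. Gao and J. A. Wellner, "Entropy estimate for high-dimensional monotonic functions," *Journal of Multivariate Analysis*, vol. 98, pp. 1751–1764, 2007.

A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality," *Annals of Statistics*, vol. 39, pp. 1608–1632, 2011.

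P. Groeneboom, "Estimating a monotone density," in: *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II*, pp. 539–555, Wadsworth, 1985.

O. Lepski, "Adaptive estimation over anisotropic functional classes via oracle approach," *Annals of Statistics*, vol. 43, pp. 1178–1242, 2015.

D. O. Loftsgaarden and C. P. Quesenberry, "A nonparametric estimate of a multivariate density function," *Annals of Mathematical Statistics*, vol. 36, pp. 1049–1051, 1965.

A. M. Macbeath, "A theorem on non-homogeneous lattices," *Annals of Mathematics*, vol. 56, pp. 269–293, 1952.

M. G. Pavlides, "Local asymptotic minimax theory for block-decreasing densities," *Journal of Statistical Planning and Inference*, vol. 142, pp. 2322–2329, 2012.

R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 316, pp. 573–577, 1993.

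W. Polonik, "The silhouette, concentration functions and ML-density estimation under order restrictions," *Annals of Statistics*, vol. 26, pp. 1857–1877, 1998.

T. W. Sager, "Nonparametric maximum likelihood estimation of spatial patterns," *Annals of Statistics*, vol. 10, pp. 1125–1136, 1982.

C. Schütt, "The convex floating body and polyhedral approximation," *Israel Journal of Mathematics*, vol. 73, pp. 65–77, 1991.

A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proceedings of the American Mathematical Society*, vol. 14, pp. 438–443, 1963.

H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, pp. 167–178, 1968.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
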